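# Limits of synchronization in clustered networks with diffusive couplings: Open versus closed triads

Claude

*Autonomous unpublished manuscript*

## Abstract

Hasegawa's mean-field equations for $N$ diffusively coupled FitzHugh–Nagumo neurons depend on the network only through the mean degree $Z$ and the number $Q$ of open triads per ordered link. We ask how synchronous a network with given $Z$ and $Q$ can be.

We prove a lower bound on ${\rm Tr}\,(\kappa+L)^{-1}$, where $L$ is the Laplacian of an arbitrary network, $\kappa>0$ and $2Q+3\kappa\ge6$. Large networks of bounded degree attain it exactly when they are locally trees of equal cliques. This gives a ceiling on the synchronization ratio of the linearized resting state. Trees of cliques reach the ceiling when the recovery variable has no leak, and come within an explicit factor of it otherwise.

The same method shows that the algebraic connectivity of large bounded-degree networks is asymptotically at most $Q/2$ for $Q\le6+4\sqrt2$, and at most $(\sqrt Q-1)^2$ for larger $Q$. The first bound is optimal throughout its range, and the second at every integer $Q\ge12$.

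## I. INTRODUCTION

Small-world networks combine many triangles with short distances [1]. Their synchronization is usually measured in one of two ways. The stability of a synchronous state is governed by the extreme nontrivial Laplacian eigenvalues, in particular the algebraic connectivity $\lambda_2$ [2,3]. The degree of synchrony under noise depends on the whole spectrum [4,5].

Hasegawa [6] studied the second measure for FitzHugh–Nagumo (FN) neurons with a dynamical mean-field approximation (DMA). His equations contain the mean degree $Z$, a clustering coefficient $C$ and a coupling connectivity $R$. The last two occur only in the combination
$$Q=Z(R-C)-1. \tag{1}$$
The exact synchrony is not a function of $Z$ and $Q$. We ask what limit these two numbers impose on it, and which networks reach that limit.

Several related results are known. Among regular graphs of given degree, the tree has the fewest closed walks [7], which leads to the Alon–Boppana bound [8]. Neither statement accounts for triangles. Lizier *et al.* [5] expanded the noise-induced deviation from synchrony in walk motifs and showed that closed motifs increase it. Gleich and Seshadhri [9] counted open triads to find neighborhoods of low conductance.

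Two works are closest to ours. Harangi [10] determined the possible pairs of third and fourth spectral moments of regular graphs, and found networks made of cliques among the extremal cases. Chapman, Linial and Peled [11] proved, in our notation,
$$\lambda_2\le(\sqrt Q-1)^2+o(1) \tag{2}$$
for regular graphs in which *every link lies in the same number of triangles*. That assumption excludes rewired networks, and even ring lattices with $Z\ge4$.

The purpose of this paper is to obtain sharp bounds from the averages alone, with no regularity of degrees or triangle counts. We bound the full trace of the resolvent, and hence the synchrony at rest. We also show that Eq. (2) holds for all bounded-degree networks when $Q\ge6+4\sqrt2$, that this threshold cannot be lowered, and what replaces Eq. (2) below it.

Our division of the neighbors of a site into three classes is the backward, sideways and forward classification of [11]. Averaging over ordered links is a familiar device for irregular graphs [12], and the recursion we start from becomes ordinary message passing on trees of cliques (cf. [13]). The new step is the weighted inequality of Proposition 1.

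Section II describes the model and derives that inequality. Section III applies it to the resolvent, the synchronization ratio and $\lambda_2$. Section IV contains the conclusion and discussion. The weights and the networks extremal for $\lambda_2$ are constructed in two appendices.

## II. CLUSTERED NETWORKS OF FN NEURONS

### 2.1 Model and notation

A network is a simple undirected graph with $N$ sites and at least one link. It has adjacency matrix $c_{ij}$, degrees $k_i$, and Laplacian $L_{ij}=k_i\delta_{ij}-c_{ij}$ with eigenvalues $0=\lambda_1\le\lambda_2\le\dots\le\lambda_N$. We write $i\sim j$ if $c_{ij}=1$. As in [6],
$$Z=\frac1N\sum_ik_i,\qquad C=\frac1{NZ^2}\sum_{i,j,l}c_{ij}c_{jl}c_{li},\qquad R=\frac1{NZ^2}\sum_{i,j,l}c_{ij}c_{jl}.$$

For an ordered link $(i,j)$, the neighbors of $j$ consist of $i$, the set $\mathcal C_{ij}$ of common neighbors, and the remaining set $\mathcal O_{ij}$. A triple $(i,j,l)$ with $l\in\mathcal O_{ij}$ is an *open triad*. If $\langle\cdot\rangle_e$ denotes the average over the $NZ$ ordered links, Eq. (1) says
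$$Q=\langle|\mathcal O_{ij}|\rangle_e .$$

Without external input, the neurons obey
$$\dot x_{1i}=F(x_{1i})-c\,x_{2i}-K\sum_jL_{ij}x_{1j}+\xi_i,\qquad \dot x_{2i}=b\,x_{1i}-d\,x_{2i}. \tag{3}$$
Here $F(0)=0$, $\alpha=-F'(0)>0$, $b,c,K>0$ and $d\ge0$. The $\xi_i$ are independent white noises of intensity $\beta^2$. The synchronization ratio of [6] is
$$S=\frac{N\rho_{1,1}/\gamma_{1,1}-1}{N-1},$$
where $\gamma_{1,1}$ is the site average of the variance of $x_{1i}$, and $\rho_{1,1}$ is the variance of $N^{-1}\sum_ix_{1i}$. Throughout, **$S$ denotes the stationary value for Eq. (3) linearized about the resting state $x=0$.**

In the linearized system the Laplacian modes are independent. Solving the $2\times2$ Lyapunov equation shows that the voltage of mode $n$ has variance $\frac12\beta^2f(\alpha+K\lambda_n)$, where
$$f(y)=\frac1{y+d}\left(1+\frac{d^2}{bc+dy}\right). \tag{4}$$
Hence
$$1+(N-1)S=\frac{f(\alpha)}{N^{-1}\sum_nf(\alpha+K\lambda_n)}. \tag{5}$$

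For large networks we use local limits [14]. Every sequence with uniformly bounded degrees has a subsequence along which, for each radius, the law of the ball around a uniformly chosen site converges. The limit is a random connected graph with a root $o$, and in it
$$\langle\phi\rangle_e=\mathbb E\sum_{j\sim o}\phi(o,j)\Big/\mathbb E\,k_o .$$
It satisfies the mass-transport principle $\mathbb E\sum_j\phi(o,j)=\mathbb E\sum_j\phi(j,o)$ for nonnegative isomorphism-invariant $\phi$. Thus bounded sums per site may be regrouped by links, triads or triangles as in a finite network. A property that holds almost surely at the root also holds almost surely at every site.

Finally, $\mathbb T_{m,s}$ denotes the *tree of cliques*. In this connected graph every site belongs to $m$ cliques of $s+1$ sites, and every cycle lies within one of these cliques. It has
$$Z=ms,\qquad Q=(m-1)s. \tag{6}$$
Finite networks converging locally to $\mathbb T_{m,s}$ exist for all integers $m,s\ge1$, because there are regular uniform hypergraphs of arbitrarily large girth [10, Lemma 4.1].

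### 2.2 An inequality for the Green function

Consider a finite network, or a local limit with $Z>0$. Let $\kappa$ be a real number such that $\kappa+L\ge\epsilon$ for some constant $\epsilon>0$. In a local limit, $\kappa$ may be negative. Put
$$G=(\kappa+L)^{-1},\qquad r_{ij}=G_{ij}/G_{ii}.$$

If $\Delta$ bounds the degrees, $G$ is a convergent geometric series in the entrywise nonnegative matrix $(2\Delta-L)/(2\Delta+\kappa)$. So $G_{il}$ is a sum of positive weights over walks from $i$ to $l$, with pauses allowed. Splitting a walk at its first visit to $j$ shows that the walks through $j$ contribute $G_{ij}G_{jl}/G_{jj}$. Together with positive definiteness, this gives the standard relations
$$r_{il}\ge r_{ij}r_{jl},\qquad r_{ij}r_{ji}\le1 . \tag{7}$$
The first is an equality exactly when every path from $i$ to $l$ passes through $j$.

The equation $(\kappa+L)G=1$ reads
$$\frac1{G_{jj}}=\kappa+\sum_{l\sim j}(1-r_{jl}), \tag{8}$$
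$$\kappa r_{ij}=\sum_{l\sim j}(r_{il}-r_{ij})\qquad(j\ne i). \tag{9}$$
On links, Eq. (9) gives $r_{ij}\ge1/(\kappa+\Delta)$, and then Eq. (7) gives $r_{ij}\le\kappa+\Delta$. All the summands below are therefore bounded. For $i\sim j$, dividing Eq. (9) by $r_{ij}$ and applying Eq. (7) on $\mathcal O_{ij}$ yields
$$\frac1{r_{ij}}-1-\kappa+\sum_{l\in\mathcal C_{ij}}\left(\frac{r_{il}}{r_{ij}}-1\right)\le U_{ij},\qquad U_{ij}=\sum_{l\in\mathcal O_{ij}}(1-r_{jl}). \tag{10}$$

A plain average of Eq. (10) does not close, since $r$ is correlated with the local number of open triads. We therefore weight it. Call a $C^1$ function $\chi$ on $[0,\infty)$ *admissible* if it is positive, increasing and concave, and if for all $r,r'\ge0$
$$r\chi'(r)\le2\chi(0), \tag{11}$$
$$\chi(r)(1-r')+\chi(r')(1-r)\le2. \tag{12}$$

**Proposition 1.** *In the above setting, every admissible $\chi$ satisfies*
$$\left\langle\chi(r_{ij})\left(\frac1{r_{ij}}-1-\kappa\right)\right\rangle_e\le Q. \tag{13}$$

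*Proof.* We write the sums for a finite network. In a local limit they are read as expectations per site. Multiply Eq. (10) by $\chi(r_{ij})$ and sum over ordered links.

*The left side.* The terms with $l\in\mathcal C_{ij}$ give, for each corner $i$ of each triangle $\{i,j,l\}$,
$$D_i=(r_{il}-r_{ij})\left(\frac{\chi(r_{ij})}{r_{ij}}-\frac{\chi(r_{il})}{r_{il}}\right).$$
By concavity, $[\chi(r)-\chi(0)]/r$ is nonincreasing. Since also $(x-1)^2/x\ge\ln^2x$, we obtain
$$D_i\ge\chi(0)\frac{(r_{il}-r_{ij})^2}{r_{il}r_{ij}}\ge\chi(0)\ln^2\frac{r_{il}}{r_{ij}}. \tag{14}$$

*The right side.* We write
$$\sum_{(i,j)}\chi(r_{ij})U_{ij}=\sum_{(i,j)}\chi(r_{ji})U_{ij}+\sum_{\{i,j\}}[\chi(r_{ij})-\chi(r_{ji})](U_{ij}-U_{ji}), \tag{15}$$
where the last sum is over unordered links. The first sum on the right is the sum of $\chi(r_{ji})(1-r_{jl})$ over open triads. Pairing $(i,j,l)$ with $(l,j,i)$ and using Eq. (12), we see that it is at most $NZQ$.

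For the second sum, Eq. (8) gives
$$U_{ij}-U_{ji}=\left(1+\frac1{G_{ij}}\right)(r_{ji}-r_{ij})+\sum_{l\in\mathcal C_{ij}}(r_{jl}-r_{il}).$$
The first term contributes nonpositively to Eq. (15), because $\chi$ is increasing. The second gives, for each side $\{i,j\}$ of each triangle $\{i,j,l\}$,
$$B_{ij}=[\chi(r_{ij})-\chi(r_{ji})](r_{jl}-r_{il}).$$
It remains to prove that every triangle satisfies
$$B_{ij}+B_{jl}+B_{li}\le D_i+D_j+D_l . \tag{16}$$

*One triangle.* Take a side with $B_{ij}>0$, labeled so that $r_{ij}>r_{ji}$ and $r_{jl}>r_{il}$. By Eq. (11),
$$\chi(r_{ij})-\chi(r_{ji})\le2\chi(0)\ln(r_{ij}/r_{ji}).$$

Suppose first that $r_{jl}\le1$. Then $r_{jl}-r_{il}\le\ln(r_{jl}/r_{il})$. The symmetry of $G$ gives $(r_{ij}/r_{ji})(r_{jl}/r_{il})=r_{lj}/r_{li}$. Using $4xy\le(x+y)^2$ and Eq. (14), we get
$$B_{ij}\le2\chi(0)\ln\frac{r_{ij}}{r_{ji}}\,\ln\frac{r_{jl}}{r_{il}}\le\frac{\chi(0)}2\ln^2\frac{r_{lj}}{r_{li}}\le\frac{D_l}2 .$$

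Suppose next that $r_{jl}>1$. From $r_{jl}>r_{il}\ge r_{ij}r_{jl}$ we get $r_{ji}<r_{ij}<1$ and $r_{jl}-r_{il}\le r_{jl}\ln(1/r_{ij})$. Therefore
$$B_{ij}\le\frac{\chi(0)}2\,r_{jl}\ln^2r_{ji}\le\frac{\chi(0)}2\,\frac{r_{jl}(1-r_{ji})^2}{r_{ji}}\le\frac{\chi(0)}2\,\frac{(r_{jl}-r_{ji})^2}{r_{jl}r_{ji}}\le\frac{D_j}2 .$$

A given corner is used at most once in the first case, namely by the opposite side. It is used at most once in the second case, since $r_{ji}<1<r_{jl}$ singles out the side. This proves Eq. (16). ∎

### 2.3 Summary of the method

Proposition 1 retains nothing of the network except $Q$ and the distribution of $r_{ij}$ over links. What remains is to choose a function of one variable. We need two choices, both constructed in Appendix A.

**Lemma 1.**

*(a) If $0<h\le1/3$, there is an admissible $\chi$ with*
$$(1-r)\chi(r)\ge1-4\left(\frac{r-h}{1-h}\right)^2\qquad(0\le r\le1).$$

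*(b) If $0<h\le1-1/\sqrt2$, there is an admissible $\chi$ with*
$$\chi(r)\left[\frac1r-1+\left(\frac1h-1\right)^2\right]\ge\frac1{h^2}\qquad(r>0).$$
*For $h=1-1/\sqrt2$ it also satisfies $\chi(1)=2$.*

We use (a) with $\kappa>0$ to bound fluctuations, and (b) with $\kappa<0$ to bound $\lambda_2$.

## III. RESULTS

### 3.1 Trace of the resolvent

For $\kappa>0$, the function $q(r)=1/r-\kappa/(1-r)$ decreases from $+\infty$ to $-\infty$ on $(0,1)$. Let $h=h(Q,\kappa)$ be the solution of $q(h)=Q$ in this interval. Equivalently,
$$h=\frac1{1+\kappa+Q(1-h)}. \tag{17}$$

**Theorem 1.** *Fix $\kappa>0$. Every network with $2Q+3\kappa\ge6$ satisfies*
$$\frac1N{\rm Tr}\,(\kappa+L)^{-1}\ge\frac1{\kappa+Z(1-h)}. \tag{18}$$
*Consider a sequence of such networks with bounded degrees, $N\to\infty$, and parameters converging to $Z>0$ and $Q$. Equality holds in the limit if and only if the sequence converges locally to a tree of cliques $\mathbb T_{m,s}$ obeying Eq. (6).*

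*Proof.* The hypothesis says $q(1/3)\le Q$, that is, $h\le1/3$.

We first note that $r_{ij}\le1/(1+\kappa)$ on links. Fix a nonisolated site $i$, and let $j\ne i$ maximize $r_{ij}$. Equation (9) gives $0<\kappa r_{ij}\le c_{ij}(1-r_{ij})$, which proves the claim. Thus $q(r_{ij})\ge0$ on links.

Put $\delta=(r-h)/(1-h)$. Direct calculation gives
$$q(r)=Q+q'(h)(r-h)+\delta^2\left[\frac{(1-h)^2}{h^2r}-\frac\kappa{1-r}\right].$$
Take $\chi$ from Lemma 1(a). Since $(1-h)^2/h^2\ge4$, we have for $0<r\le1/(1+\kappa)$
$$\chi(r)\left(\frac1r-1-\kappa\right)=(1-r)\chi(r)q(r)\ge(1-4\delta^2)q(r)\ge Q+q'(h)(r-h)+3\kappa\delta^2 .$$
Proposition 1 now yields
$$|q'(h)|\,\big(\langle r\rangle_e-h\big)\ge3\kappa\langle\delta^2\rangle_e\ge0. \tag{19}$$
By Eq. (8),
$$\frac1N\sum_j\frac1{G_{jj}}=\kappa+Z(1-\langle r\rangle_e)\le\kappa+Z(1-h).$$
The inequality between the arithmetic and harmonic means gives Eq. (18).

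For the equality statement, note that the entries of $G$ are continuous under local convergence, because the walk expansion converges uniformly. On $\mathbb T_{m,s}$, symmetry makes $r_{ij}$ a constant $r\le1$ on links, and Eq. (10) is an equality. Hence $r=h$, and Eq. (8) gives equality in Eq. (18).

Conversely, suppose that equality holds in the limit, and take any subsequential local limit. Equation (19) forces $r_{ij}=h$ on every ordered link. Equality of the two means forces $G_{jj}$ to be constant, so $k_j=Z$ at every site by Eq. (8).

Equation (10) now reads $Q\le|\mathcal O_{ij}|$. The mean of $|\mathcal O_{ij}|$ is $Q$, so Eq. (10) is an equality on every link. By the equality case of Eq. (7), the middle site of every open triad separates its two ends. Every maximal 2-connected subgraph is therefore complete, since otherwise it would contain an open triad and a path around its middle site. Every link has $Z-1-Q$ common neighbors, so all these cliques, with bridges counted as cliques of two sites, have $Z-Q+1$ sites. The limit is thus $\mathbb T_{m,s}$ with $s=Z-Q$. ∎

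Some hypothesis on $Q$ and $\kappa$ is necessary. Two 5-cliques joined by one link have $Z=21/5$ and $Q=8/21$. As $\kappa\to0$, the left side of Eq. (18) behaves as $1/(10\kappa)$ and the right side as $65/(506\kappa)$, which is larger.

### 3.2 Synchronization ratio

**Theorem 2.** *Let $\kappa=(\alpha+d)/K$. On every network with $2Q+3\kappa\ge6$, the synchronization ratio of the linearized resting state satisfies*
$$1+(N-1)S\le\frac{f(\alpha)}{f\big(\alpha+KZ(1-h)\big)}. \tag{20}$$
*For $d=0$ this reads*
$$(N-1)S\le\frac{KZ}{\alpha}(1-h), \tag{21}$$
*with the same cases of limiting equality as in Theorem 1. For $d>0$, bounded-degree sequences converging locally to $\mathbb T_{m,s}$ attain Eq. (20) in the limit to within a factor $1+d^2/(bc)$.*

*Proof.* In terms of $X=1/(y+d)$, Eq. (4) is
$$f=X+\frac{d^2X^2}{d+(bc-d^2)X}.$$
The denominator is affine in $X$ and positive for $y>0$, so $f$ is convex in $X$. It is increasing in $X$ because it is decreasing in $y$. By Theorem 1, the average of $X$ over $y=\alpha+K\lambda_n$ is at least $1/[\alpha+d+KZ(1-h)]$. Jensen's inequality and Eq. (5) give Eq. (20). The remaining claims follow from $X\le f\le[1+d^2/(bc)]X$ and the equality statement of Theorem 1. ∎

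The hypothesis holds for every coupling strength if $Q\ge3$. It holds for every network if $K\le(\alpha+d)/2$, which covers the values $\alpha=0.05$ and $K=0.02$ of [6]. With $b=0.015$ and $d=0.003$ as in [6], and $c=1$, the factor in Theorem 2 is $1.0006$.

### 3.3 Algebraic connectivity

Let $Q_0=(2+\sqrt2)^2=6+4\sqrt2\approx11.66$, and define the continuous function
$$\Lambda(Q)=\begin{cases}Q/2,&0\le Q\le Q_0,\\ (\sqrt Q-1)^2,&Q\ge Q_0.\end{cases}$$

**Theorem 3.** *For every sequence of networks with bounded degrees, $N\to\infty$ and open-triad numbers $Q_N\to Q$,*
$$\limsup\lambda_2\le\Lambda(Q). \tag{22}$$
*The bound is optimal in the following senses.*

*(i) For every integer $Q\ge12$ and every divisor $s$ of $Q$, there is a sequence of $(Q+s)$-regular networks with $N\to\infty$, $Q_N\to Q$ and $\lambda_2\to\Lambda(Q)$.*

*(ii) For $0<Q\le Q_0$ and $\varepsilon>0$, there are arbitrarily large networks with $|Q_N-Q|<\varepsilon$ and $\lambda_2>Q/2-\varepsilon$, whose degrees are bounded in terms of $Q$ and $\varepsilon$.*

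*Proof.* Parts (i) and (ii) are proved in Appendix B. Suppose that Eq. (22) fails. Choose $\Lambda(Q)<\lambda<\lambda'$ such that $\lambda_2>\lambda'$ along a locally convergent subsequence. If $Q<Q_0$, choose also $\lambda<Q_0/2$. These networks are connected, so the limit has $Z>0$.

In the limit, $L\ge\lambda'$ almost surely. Otherwise some finite ball, supporting in its interior a function of Rayleigh quotient below $\lambda'$, would occur around a positive fraction of the sites. Since the degrees are bounded, two such balls would be disjoint for large $N$. The min-max principle would then give $\lambda_2<\lambda'$.

We may therefore apply Proposition 1 to the limit with $\kappa=-\lambda$. Keeping the resulting $r_{ij}$ fixed, define
$$\Phi(\mu)=\left\langle\chi(r_{ij})\left(\frac1{r_{ij}}-1+\mu\right)\right\rangle_e .$$
For any admissible $\chi$, this function is affine and strictly increasing, and $\Phi(\lambda)\le Q$.

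If $Q\ge Q_0$, take $\chi$ from Lemma 1(b) with $h=Q^{-1/2}$. Then $\Phi(\Lambda(Q))\ge Q$, so $\Phi(\lambda)>Q$, a contradiction.

If $Q<Q_0$, take $h=Q_0^{-1/2}=1-1/\sqrt2$. Lemma 1(b) gives $\Phi(Q_0/2)\ge Q_0$. We claim that $\Phi(0)\ge0$. Let $r\ge r'$ be the two ratios on a link, so that $rr'\le1$. If $r\le1$, both contributions to $\Phi(0)$ are nonnegative. If $r>1$, then
$$\chi(r)\le2+\chi(0)(r-1)\le2+\chi(0)\left(\frac1{r'}-1\right)\le\frac{\chi(r')}{r'} .$$
The first step is Eq. (12) with one argument zero, and the last is concavity on $[0,1]$ with $\chi(1)=2$. Since $1-r'\ge1-1/r$, we get
$$\chi(r')\left(\frac1{r'}-1\right)+\chi(r)\left(\frac1r-1\right)\ge0,$$
which proves the claim. Interpolating between $\mu=0$ and $\mu=Q_0/2$ gives $\Phi(\lambda)\ge2\lambda>Q$, again a contradiction. ∎

For $1\le Q<Q_0$ we have $Q/2>(\sqrt Q-1)^2$. Part (ii) therefore shows that Eq. (2) does not extend to general networks anywhere in this range.

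## IV. CONCLUSION AND DISCUSSION

We first compare the ceiling with the DMA, taking $d=0$. At rest and to leading order in the noise, Eqs. (24)–(35) of [6] give, as $N\to\infty$, the right side of our Eq. (21) with $h$ replaced by
$$h_{\rm DMA}=\frac1{1+\kappa+Q}.$$
By Eq. (17), $h_{\rm DMA}<h$ whenever $Q>0$. In the range of Theorem 2, the DMA value thus lies strictly above what any large network with the same $Z$ and $Q$ can achieve. The DMA treats the two ends of an open triad as a generic uncoupled pair, whose correlation vanishes as $N\to\infty$. Equation (7) shows that they remain correlated.

The difference is small for the parameters of [6]. The table gives $(N-1)S$ for large regular networks with $Z=10$, $\alpha=0.05$, $K=0.02$ and $d=0$. The first row has the clustering of the ring lattice.

| $C$ | $Q$ | DMA | Ceiling (21) | Attained by |
|---|---|---|---|---|
| 0.6 | 3 | 3.385 | 3.333 | not attained |
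| 0.4 | 5 | 3.529 | 3.491 | $\mathbb T_{2,5}$ |
| 0.1 | 8 | 3.652 | 3.628 | $\mathbb T_{5,2}$ |
| 0 | 9 | 3.680 | 3.659 | $\mathbb T_{10,1}$ |

Our conclusions are as follows.

(1) For $2Q+3\kappa\ge6$, the two network parameters of the DMA bound the linearized resting synchrony of every network. At fixed $Z$ and $R$, more clustering lowers the ceiling.

(2) In this range, for $d=0$, large networks of bounded degree reach the ceiling exactly when they are locally trees of equal cliques.

(3) For $\lambda_2$ in large networks of bounded degree, the optimal design changes at $Q_0=6+4\sqrt2$. Below $Q_0$, large disjoint cliques joined by single links approach the bound. At integers above $Q_0$, randomly overlapping cliques attain it.

Three questions are left open. We have not treated the transient synchrony during a spike, which is the quantity computed numerically in [6]. We have not determined the exact maximum of $S$ when $d>0$, or when $(Z,Q)$ is not of the form (6). We also do not know whether Eq. (22) is attained at noninteger $Q>Q_0$.

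## APPENDIX A: Proof of Lemma 1

Put $\theta=h/(1-h)$ and $\delta=(r-h)/(1-h)$, so that
$$r=(1-h)(\theta+\delta),\qquad 1-r=(1-h)(1-\delta).$$
We define
$$\chi(r)=\frac{\psi(\delta)}{1-h},\qquad\psi(\delta)=1+\delta-P(\delta),\qquad P(\delta)=\frac{\delta^2}{w(\delta)},$$
where $w(\delta)=\delta+1/\nu$ for $\delta\ge0$. The remaining data are as follows.

| Case | $\theta_0$ | $\nu$ | $w(\delta)$ for $-\theta_0\le\delta<0$ | $\psi(-\theta_0)$ |
|---|---|---|---|---|
| (a) | $1/2$ | $3$ | $1$ | $1/4$ |
| (b) | $\sqrt2-1$ | $\sqrt2$ | $(\sqrt2+\delta)/2$ | $3\sqrt2-4$ |

In each case the hypothesis on $h$ is $\theta\le\theta_0$, so it suffices to work on $[-\theta_0,\infty)$.

*Shape.* The function $P$ is $C^1$. On each side of zero it is a square divided by a positive affine function, hence convex. So $\psi$ is concave. For $\delta\ge0$ we have $\psi'=(1+\nu\delta)^{-2}>0$, so $\psi$ is increasing everywhere. It is positive by the last column of the table.

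*Condition (11).* It suffices to show $(\theta_0+\delta)\psi'(\delta)\le2\psi(-\theta_0)$. For $\delta\ge0$, the inequality $2\nu\theta_0\ge1$ gives
$$(\theta_0+\delta)\psi'(\delta)\le\frac{\theta_0+\delta}{1+2\nu\delta}\le\theta_0\le2\psi(-\theta_0).$$
For $\delta<0$ in case (a), the left side equals $(1-4\delta^2)/2\le1/2$.

For $\delta<0$ in case (b), $\psi'=4/(\sqrt2+\delta)^2-1$ is convex, with values $3$ at $-\theta_0$ and $1$ at $0$. Hence
$$(\theta_0+\delta)\psi'(\delta)\le(\theta_0+\delta)(1-2\delta/\theta_0)\le\tfrac98\theta_0<0.47<2\psi(-\theta_0).$$

*Condition (12).* This is equivalent to
$$2\delta\delta'+P(\delta)(1-\delta')+P(\delta')(1-\delta)\ge0. \tag{A1}$$
If $\delta,\delta'\le0$, every term is nonnegative. If $\delta,\delta'\ge0$, Eq. (A1) follows from $0\le P(\delta)\le\delta$.

In the remaining case write $\delta=x>0$, $\delta'=-y<0$, $w=w(-y)$ and $p=y^2/w$. Multiplied by $1+\nu x$, the left side of Eq. (A1) becomes
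$$\nu(1-y-p)x^2-[2y-(\nu-1)p]\,x+p .$$
Its leading coefficient is $\nu\psi(-y)>0$, and its discriminant is
$$\frac{y^2}{w^2}\left[4w^2+4yw+(\nu+1)^2y^2-4\nu w\right].$$
Since $w$ is affine in $y$, the bracket is convex in $y$. Its values at $y=0^+$ and $y=\theta_0$ are $-8$ and $-2$ in case (a), and $-2$ and $0$ in case (b). The discriminant is therefore nonpositive, which proves Eq. (A1).

*The bound in (a).* We have
$$(1-r)\chi(r)=(1-\delta)\psi(\delta)=1-\delta^2\left[1+\frac{1-\delta}{w(\delta)}\right],$$
and $(1-\delta)/w(\delta)\le3$ on $[-1/2,1]$.

*The bound in (b).* Put $w_*=\delta+\theta/(1-\theta)$, which is positive for $\delta\ge-\theta$. Substitution gives
$$\frac{1-h}{h^2}\left[\frac1r-1+\left(\frac1h-1\right)^2\right]^{-1}=\frac{\theta+\delta}{\theta+(1-\theta)\delta}=1+\delta-\frac{\delta^2}{w_*}.$$
The claim therefore follows from $w\ge w_*$, which holds because $\theta/(1-\theta)\le1/\sqrt2$. Finally $\psi(1)=\sqrt2$, so $\chi(1)=2$ when $1-h=1/\sqrt2$. ∎

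## APPENDIX B: Proof of Theorem 3(i) and (ii)

*Overlapping cliques.* Let $m=1+Q/s$. Take a uniformly random bipartite graph with $N$ sites of degree $m$ and $Nm/(s+1)$ auxiliary nodes of degree $s+1$. We use two known facts about it as $N\to\infty$ with fixed degrees.

- Its second eigenvalue is at most $\sqrt{m-1}+\sqrt s+o(1)$ with probability tending to one [15].
- The number of its cycles of each fixed length is asymptotically Poisson with finite mean [16].

We may thus choose such graphs with this eigenvalue bound, with no 4-cycles, and with $o(N)$ 6-cycles.

Link two sites when they share an auxiliary node. The resulting network is $ms$-regular, and $Q_N\to(m-1)s=Q$. If $Y$ is the incidence matrix between sites and auxiliary nodes, then $L=m(s+1)-YY^{\mathsf T}$. Hence
$$\lambda_2\ge m(s+1)-(\sqrt{m-1}+\sqrt s)^2-o(1)=(\sqrt Q-1)^2-o(1).$$
Together with Eq. (22), this proves (i).

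*Disjoint cliques.* Let $n$ be large and $M=\lceil nQ/2\rceil\ge3$. There are arbitrarily large simple bipartite $M$-regular graphs with second adjacency eigenvalue at most $2\sqrt{M-1}$ [17]. Replace each node of such a graph by a clique of $n$ sites, and distribute its $M$ links among these sites as evenly as possible.

A site with $t$ external links is the middle of $2t(n-1)+t(t-1)$ open triads. Each clique accounts for $n(n-1)+M$ ordered links. Thus $Q_N=Q+O(1/n)$, uniformly in $N$.

Write a vector $\phi$ of zero sum as $\phi_0+\phi_1$, where $\phi_0$ is constant on each clique and $\phi_1$ has zero sum on each clique. The internal links contribute $n\|\phi_1\|^2$ to $\phi^{\mathsf T}L\phi$. The quadratic form $E$ of the external links satisfies
$$E(\phi)\ge(1-n^{-1/2})E(\phi_0)-n^{1/2}E(\phi_1),$$
$$E(\phi_0)\ge\frac{M-2\sqrt{M-1}}n\|\phi_0\|^2,\qquad E(\phi_1)\le2\lceil M/n\rceil\,\|\phi_1\|^2 .$$
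Therefore
$$\lambda_2\ge\min\left\{(1-n^{-1/2})\frac{M-2\sqrt{M-1}}n,\;\;n-2n^{1/2}\lceil M/n\rceil\right\}.$$
The right side tends to $Q/2$ as $n\to\infty$. Fixing a large $n$ and then letting $N$ grow proves (ii). ∎

## References

[1] D. J. Watts and S. H. Strogatz, Nature **393**, 440 (1998).

[2] M. Barahona and L. M. Pecora, Phys. Rev. Lett. **89**, 054101 (2002).

[3] T. Nishikawa, A. E. Motter, Y.-C. Lai and F. C. Hoppensteadt, Phys. Rev. Lett. **91**, 014101 (2003).

[4] G. Korniss, *Synchronization in weighted uncorrelated complex networks in a noisy environment*, arXiv:cond-mat/0609098.

[5] J. T. Lizier, F. Bauer, F. M. Atay and J. Jost, *Analytic relationship of relative synchronizability to network structure and motifs*, arXiv:2305.10509.

[6] H. Hasegawa, *Synchronizations in small-world networks of spiking neurons: Diffusive versus sigmoid couplings*, arXiv preprint (May 2005).

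[7] H. Kesten, Trans. Amer. Math. Soc. **92**, 336 (1959); B. D. McKay, European J. Combin. **4**, 149 (1983).

[8] N. Alon, Combinatorica **6**, 83 (1986); A. Nilli, Discrete Math. **91**, 207 (1991).

[9] D. F. Gleich and C. Seshadhri, *Neighborhoods are good communities*, arXiv:1112.0031.

[10] V. Harangi, *On the density of triangles and squares in regular finite and unimodular random graphs*, arXiv:1111.6007.

[11] M. Chapman, N. Linial and Y. Peled, *Expander graphs – both local and global*, arXiv:1812.11558, Theorem 1.3.

[12] N. Alon, S. Hoory and N. Linial, Graphs Combin. **18**, 53 (2002); S. Hoory, J. Combin. Theory Ser. B **93**, 33 (2005).

[13] M. E. J. Newman, *Spectra of networks containing short loops*, arXiv:1902.04595.

[14] I. Benjamini and O. Schramm, Electron. J. Probab. **6**, no. 23 (2001); D. Aldous and R. Lyons, Electron. J. Probab. **12**, 1454 (2007).

[15] G. Brito, I. Dumitriu and K. D. Harris, *Spectral gap in random bipartite biregular graphs and applications*, arXiv:1804.07808.

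[16] I. Dumitriu and Y. Zhu, *Global eigenvalue fluctuations of random biregular bipartite graphs*, Random Matrices Theory Appl. **12** (2023).

[17] A. W. Marcus, D. A. Spielman and N. Srivastava, Ann. of Math. **182**, 307 (2015).
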